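# Information synthesis from Gaussian knowledge states: when it is exact and what it costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enßlin and Weig postulated that a posterior is a mixture, over temperature, of the Gaussians that minimize its Gibbs free energy. They left open when this is true. We treat positive, locally Lipschitz posteriors in any finite dimension, with finite variance and Fisher information. The postulate can hold only for elliptical Gaussian scale mixtures, and for log-concave posteriors this condition is also sufficient.

We then ask how many freely chosen Gaussians a posterior needs. We consider a Gaussian signal of arbitrary covariance, measured through independent channels with log-concave, uniformly analytic likelihoods. In a regime of many weakly non-Gaussian channels we prove explicit upper and lower bounds. They meet for a Poissonian log-normal image with $N$ pixels whose counts $d_x$ and exposures are of order $\kappa$, provided that $\log N\ll\kappa\ll N$ and that the prior has bounded variances and bounded absolute row sums of its precision matrix. The critical number $K$ of Gaussians then obeys

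$$\log K=(1+o(1))\,\frac{\sqrt{2\log(N/\kappa)}}{6}\sum_x d_x^{-1/2}.$$

Above this threshold the Kullback–Leibler divergence can be made to vanish. Below it every mixture is asymptotically singular to the posterior.

## I. Introduction

### A. The synthesis problem

A Gaussian knowledge state on a field is easy to store, sample and marginalize. The posterior of a non-linear measurement is usually not Gaussian. Can it at least be assembled from Gaussians? Are those delivered by the variational principle enough? And if others are needed, how many?

Enßlin and Weig [1] proposed to minimize the Gibbs free energy over Gaussians at several temperatures and to mix the results. Cold states were to describe the peak of the posterior and hot states its tails. They called this *information synthesis*. They postulated a temperature distribution that makes the mixture exact, left the conditions for its existence open, and gave a recipe using finitely many states.

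We find that the postulate forces elliptical symmetry. The same holds for any exact mixture of stationary Gaussian states, including states attached to different peaks. For freely chosen Gaussians we bound the necessary number in terms of the propagator and the cubic couplings of the given measurement. For high-count images this determines the number up to a factor $1+o(1)$ in the exponent.

The rest of Sect. I fixes notation and recalls earlier work. Sect. II treats the postulate, and Sect. III counts Gaussians. Sect. IV applies the results to inference problems of [1], and Sect. V concludes.

### B. Gaussian knowledge states

The signal is $s\in\mathbb R^N$ and the posterior is $p\propto e^{-H}$. We write $\langle\cdot\rangle$ for averages, $\dagger$ for transposition, and $\mathcal G(s-m,D)$ for the Gaussian with mean $m$ and covariance $D$. The Gibbs free energy of this Gaussian is $\langle H\rangle_{\mathcal G}-\frac T2\log\det(2\pi eD)$. Its stationarity conditions are

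$$\langle\nabla H\rangle_{\mathcal G}=0,\qquad \langle\nabla H\,(s-m)^\dagger\rangle_{\mathcal G}=T\,\mathbb 1. \tag{1}$$

We call a solution of (1) with $T>0$ a *Gibbs state*. The postulate of [1, Sect. IV] is that

$$p(s)=\int_0^\infty\mathcal G(s-m_T,D_T)\,dP(T) \tag{2}$$

for Gibbs states $(m_T,D_T)$ and some probability measure $P$.

We use $d_{\rm KL}[q,p]=\int q\log(q/p)$ and $d_{\rm TV}[q,p]=\frac12\int|q-p|$. The former is the excess Gibbs free energy of a surrogate $q$ at $T=1$.

### C. Gaussian mixtures

Jaakkola and Jordan [2] showed that mixing $K$ states lowers their average free energy by at most $\log K$. Huix et al. [3] give approximation rates for targets assumed to be continuous Gaussian mixtures. Ma, Wu and Yang [4] obtain sharp component counts for one-dimensional location mixtures. For smooth posteriors from $n$ observations, Katsevich and Rigollet [5] show that one Gaussian is accurate if $N^2\ll n$. Katsevich and Katsevich [6] pass this barrier by using polynomial images of a Gaussian. We know of no published matching bounds on the number of Gaussians for a correlated field posterior.

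Several of our ideas have precedents. Variational states are known to inherit elliptical symmetry [7], which underlies the easy direction of Theorem 1. The other direction uses an infinitesimal Steiner symmetrization, in the spirit of [8], and an inequality related to the entropic Kneser–Poulsen phenomenon [9]. Our finite mixtures come from the random covering argument of Wyner [10], in the form due to Hayashi [11]. Auxiliary variables that make a posterior conditionally Gaussian, including Poisson processes, appear in [12, 13]. The truncation of an exponential in Sect. III D is familiar from Gaussian multiplicative chaos [14].

## II. Synthesis from Gibbs states

### A. Existence criterion

**Theorem 1.** *Let $H$ be locally Lipschitz on $\mathbb R^N$, with $\langle|s|^2+|\nabla H|^2\rangle_p<\infty$.*

*(a) Suppose that $p=\int\mathcal G(s-m_\theta,D_\theta)\,dP(\theta)$ almost everywhere, and that every component is a Gibbs state, at a temperature that may depend on $\theta$. Then almost all components have the same mean and proportional covariances. Thus, for some $m$, $D$ and probability measure $\Pi$,*

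$$p(s)=\int_0^\infty\mathcal G(s-m,vD)\,d\Pi(v). \tag{3}$$

*(b) If $H$ is convex, then (3) conversely implies (2), with $(m_T,D_T)$ minimizing the Gibbs free energy.*

A Gibbs state is stationary under every shear, whatever its temperature. We exhibit shears of the components for which this is impossible unless (3) holds.

### B. Mixtures on a line

**Lemma 1.** *Let $q=\int g_\theta\,dQ(\theta)$, where $Q$ is a finite measure and the $g_\theta$ are Gaussians on $\mathbb R$ with centers $c_\theta$. Suppose that $q=e^{-h}$ almost everywhere, with $h$ locally Lipschitz and $\iint(1+|c_\theta|)|h'|g_\theta\,dx\,dQ<\infty$. Then*

$$\iint c_\theta\,h'(x)\,g_\theta(x)\,dx\,dQ(\theta)\ge0, \tag{4}$$

*with equality only if $c_\theta$ is almost surely constant.*

*Proof.* For a level $c$, split $q=q_++q_-$ into the components with $c_\theta>c$ and those with $c_\theta\le c$. Put $\Psi(c)=\int q_+h'$. We have $\int qh'=0$ and $c_\theta=\int(1_{c_\theta>c}-1_{0>c})\,dc$. Hence the left side of (4) equals $\int\Psi(c)\,dc$.

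Take a level at which $q(c)=e^{-h(c)}$ and translate it to $0$. For $x\ge0$ let $a(x)=q_+(-x)$ and $b(x)=q_-(x)$. These functions are absolutely continuous and decrease to zero, and $a(0)+b(0)=q(0)$. Since $\int_0^\infty qh'=q(0)$,

$$\Psi=\int_0^\infty a(x)h'(-x)\,dx-\int_0^\infty b(x)h'(x)\,dx+q(0).$$

Insert $a(x)=\int_x^\infty|a'|$ and $b(x)=\int_x^\infty|b'|$, and use $q(0)=\int_0^\infty|a'+b'|\log\frac{q(0)}{a+b}$. This gives

$$\Psi=\int_0^\infty\left[|a'(x)|\log\frac{q(-x)}{a(x)+b(x)}+|b'(x)|\log\frac{q(x)}{a(x)+b(x)}\right]dx .$$

Both logarithms are non-negative, because $q_-(-x)\ge q_-(x)$ and $q_+(x)\ge q_+(-x)$. If both groups have positive mass, the second term is strictly positive. This happens on an interval of levels unless $c_\theta$ is constant. ∎

### C. Shearing the components

To prove Theorem 1(a), fix a unit vector $u$ and write $s=y+xu$ with $y\perp u$. Under component $\theta$, the law of $x$ given $y$ is Gaussian. Its center $c_\theta(y)$ is affine in $y$, and the graph of $c_\theta$ is the hyperplane

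$$u^\dagger D_\theta^{-1}(s-m_\theta)=0. \tag{5}$$

By (1), $\partial_uH$ is orthogonal under this component to every affine function of $y$. Therefore

$$\int\langle c_\theta(y)\,\partial_uH\rangle_\theta\,dP(\theta)=0. \tag{6}$$

The joint integral over $\theta$ and $s$ converges absolutely, by the Cauchy–Schwarz inequality and $\langle c_\theta^2\rangle_\theta\le\langle x^2\rangle_\theta$.

On almost every line parallel to $u$, Lemma 1 applies, with $dQ$ equal to $dP$ times the positive marginal density of $y$ under component $\theta$. Each line thus contributes a non-negative amount to (6), and almost every line contributes zero. For almost every pair $\theta,\theta'$, the affine functions $c_\theta$ and $c_{\theta'}$ must then agree, and so must their hyperplanes (5).

Apply this to the $N$ coordinate vectors and to their normalized sum. The first $N$ hyperplanes meet only at the mean, so $m_\theta=m_{\theta'}$. All $N+1$ vectors are eigenvectors of $D_\theta D_{\theta'}^{-1}$, so this matrix is scalar. This proves (a).

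For (b), an affine change of variables gives $m=0$ and $D=\mathbb 1$. Then $H$ is radial, convex, strictly increasing in $|s|$, and $O(1+|s|^2)$. By symmetry, $\mathcal G(s,v\mathbb 1)$ solves (1) with $T(v)=\langle s^\dagger\nabla H\rangle/N$, which is positive and strictly increasing in $v$. The Gibbs free energy is convex in $(m,D^{1/2})$, so this state is a minimizer. The image of $\Pi$ under $T(v)$ is the required $P$. ∎

## III. Synthesis from arbitrary Gaussians

### A. Measurement model and cost

Consider a Gaussian prior with any positive definite covariance $S$, and finitely many channels with response vectors $R_i\ne0$:

$$H(s)=\tfrac12s^\dagger S^{-1}s+\sum_iV_i(R_i^\dagger s). \tag{7}$$

We assume that $V_i''>0$, and that around every real $t$ it has a holomorphic extension with

$$|V_i''(t+\zeta)|\le4V_i''(t)\qquad(|\zeta|<1). \tag{8}$$

This covers Poisson counts with logarithmic link and binomial data with logistic link. Cauchy's estimates give $|V_i'''|\le4V_i''$ and $|V_i''''|\le8V_i''$ on the real line.

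Let $m$ be the exact posterior mean, and define

$$\lambda_i=V_i''(R_i^\dagger m),\qquad\mu_i=V_i'''(R_i^\dagger m),\qquad D=\Big(S^{-1}+\sum_i\lambda_iR_iR_i^\dagger\Big)^{-1},$$

$$\Delta_{ij}=R_i^\dagger DR_j,\quad\sigma_i^2=\Delta_{ii},\quad\sigma=\max_i\sigma_i,\quad n=\sum_i\lambda_i,\quad g=n\sigma^4 .$$

For photon counts, $n$ is about the number of photons and $\sigma$ is the largest uncertainty of a logarithmic rate. We will see that one Gaussian suffices if $\sigma$ and $g$ tend to zero. For large $g$ the cost is governed by

$$L=\sqrt{2\log g},\qquad\mathcal C_-=\sum_i\frac{\lambda_i}{\sigma_i}\Big|\sum_j\mu_j\Delta_{ij}^3\Big|,\qquad\mathcal C_+=\sum_i|\mu_i|\sigma_i^3 .$$

Since $|\Delta_{ij}|\le\sigma_i\sigma_j$ and $\sum_i\lambda_i\Delta_{ij}^2\le\sigma_j^2$, we have $\mathcal C_-\le\mathcal C_+\le4n\sigma^3$.

**Theorem 2.** *Take any sequence of models (7), (8) with $g\to\infty$ and $\sigma^2\log g\to0$. Fix $\eta_0>0$.*

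*(a) Eventually there are mixtures $q$ of $K$ Gaussians with*

$$\log K\le\tfrac L6\,(\mathcal C_++\eta_0n\sigma^3)\qquad\text{and}\qquad d_{\rm KL}[q,p]\to0 .$$

*(b) For all mixtures $q$ of $K$ Gaussians, with arbitrary weights, means and covariances,*

$$\log K\le\tfrac L6\,(\mathcal C_--\eta_0n\sigma^3)\qquad\text{implies}\qquad d_{\rm TV}[q,p]\to1 .$$

Neither a bound on $N$ nor any decay of correlations is assumed. All error terms below are uniform in the channel index.

### B. Fluctuations around the mean

Put $z=D^{-1/2}(s-m)$, $a_i=D^{1/2}R_i$, $\phi_i=a_i^\dagger z$ and $\Omega=D^{1/2}S^{-1}D^{1/2}$. Then

$$|a_i|=\sigma_i,\qquad\Omega+\sum_i\lambda_ia_ia_i^\dagger=\mathbb 1,\qquad\Big|\sum_ic_ia_i\Big|^2\le\sum_i\frac{c_i^2}{\lambda_i}. \tag{9}$$

Consider potentials with $v_i''>0$ and $|v_i'''|\le Bv_i''$. Their *centered model* is

$$p_v(z)\propto\exp\Big(-\tfrac12z^\dagger\Omega z-\sum_iv_i(\phi_i)+J^\dagger z\Big),$$

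with $J$ chosen to give mean zero. This $J$ exists, is unique, and varies smoothly along linear interpolations of the potentials, because the family has full support and an everywhere finite Laplace transform. The posterior is the centered model in which $v_i(\phi)$ is $V_i(R_i^\dagger m+\phi)$ minus its affine Taylor part.

**Lemma 2.** *Let $v_i''(0)=\lambda_i$ and $\sigma\le c(B)$, and let $u$ be a unit vector. With constants depending only on $B$, the centered model has the following properties.*

*(a) $\operatorname{Var}\sum_if_i(\phi_i)\le\sum_i\lambda_i^{-1}\langle f_i'(\phi_i)^2e^{B|\phi_i|}\rangle$.*

*(b) For $|t|\le c/\sigma$, the function $k(t)=\log\langle e^{tu^\dagger z}\rangle$ satisfies $k''(t)=1+O(\sigma+\sigma|t|)$. Under the tilt $e^{tu^\dagger z-k(t)}$, the law of $u^\dagger z$ is within Wasserstein-1 distance $O(\sigma+\sigma t^2)$ of the normal law with mean $t$ and variance $1$.*

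*(c) If also $|v_i''''|\le Bv_i''$, then in the same range*

$$k''(t)=1-t\sum_jv_j'''(0)(a_j^\dagger u)^3+O(\sigma+\sigma^2t^2).$$

*Proof.* In this proof $H=-\log p_v$. The Brascamp–Lieb inequality [15] states that $\operatorname{Var}F\le\langle\nabla F^\dagger(\nabla^2H)^{-1}\nabla F\rangle$. If $\nabla F=u_0+\sum c_ia_i$, the Cauchy–Schwarz inequality turns this into

$$\operatorname{Var}F\le\Big\langle u_0^\dagger\Omega^{-1}u_0+\sum_ic_i^2/v_i''(\phi_i)\Big\rangle. \tag{10}$$

Since $e^{-B|\phi|}\le v_i''(\phi)/\lambda_i\le e^{B|\phi|}$, part (a) follows.

Let $E=\max_i\langle e^{B|\phi_i|}\rangle$. Using $u=\Omega u+\sum\lambda_i(a_i^\dagger u)a_i$ in (10) gives $\operatorname{Cov}z\preceq E\,\mathbb 1$. The Cramér–Rao bound gives $\operatorname{Cov}z\succeq\langle\nabla^2H\rangle^{-1}\succeq E^{-1}\mathbb 1$.

Each $\phi_i$ is centered and log-concave, so it has exponential tails on the scale of its standard deviation. Thus $\max_i\operatorname{Var}\phi_i\le3\sigma^2$ implies $E=1+O(\sigma)$, which in turn implies $\max_i\operatorname{Var}\phi_i\le2\sigma^2$. Now interpolate linearly from $\lambda_i\phi^2/2$ to $v_i$. The largest variance starts at $\sigma^2$ and is continuous, so it never exceeds $2\sigma^2$. Hence

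$$\operatorname{Cov}z=\mathbb 1+O(\sigma)\quad\text{in operator norm}. \tag{11}$$

Next, $\partial_uH-u^\dagger z$ has mean zero. Up to a constant it equals $\sum_j(a_j^\dagger u)(v_j'(\phi_j)-\lambda_j\phi_j)$, so by (a) and (9) its variance is $O(\sigma^2)$. With $x=u^\dagger z$, integration by parts gives $|\langle f'(x)-xf(x)\rangle|\le C\sigma\|f\|_\infty$. Stein's equation for a 1-Lipschitz test function has a solution with $\|f\|_\infty\le2$ [16]. So $x$ is within Wasserstein-1 distance $O(\sigma)$ of a standard normal.

The tilted measure is itself a centered model around its mean $z_t$. The Hessian there is

$$\mathcal H_t=\Omega+\sum_jv_j''(a_j^\dagger z_t)\,a_ja_j^\dagger .$$

As long as $\sigma|z_t|$ is small, $\mathcal H_t=\mathbb 1+O(\sigma|z_t|)$. Whitening with $\mathcal H_t$ and applying (11) shows that the tilted covariance is $\mathcal H_t^{-1}+O(\sigma)$. Since $dz_t/dt$ is this covariance applied to $u$, we get $|z_t|\le2|t|$ for $|t|\le c/\sigma$, and then $z_t=tu+O(\sigma|t|+\sigma t^2)$. Together with the Stein estimate for the tilted model, this proves (b).

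Under the hypothesis of (c),

$$v_j''(a_j^\dagger z_t)=\lambda_j+t\,v_j'''(0)\,a_j^\dagger u+\lambda_jO(\sigma^2|t|+\sigma^2t^2).$$

Expanding $\mathcal H_t^{-1}$ with the help of (9) proves (c). ∎

If only $v_i''(0)=(1+o(1))\lambda_i$, we apply the lemma after whitening again. In particular, for fixed $B$,

$$\langle e^{t\phi_i/\sigma_i}\rangle\le e^{(1+o(1))t^2/2}\qquad\text{for }|t|=O(L). \tag{12}$$

**Lemma 3.** *Let $v$ and $\tilde v$ be potentials with $|v_i'''|\le Bv_i''$, $|\tilde v_i'''|\le B\tilde v_i''$ and $v_i''(0),\tilde v_i''(0)\ge\lambda_i/2$. Let $\langle\cdot\rangle_\vartheta$ refer to the centered model of $(1-\vartheta)v+\vartheta\tilde v$. Then*

$$d_{\rm KL}[p_{\tilde v},p_v]\le2\sup_{0\le\vartheta\le1}\sum_i\lambda_i^{-1}\big\langle(\tilde v_i'-v_i')^2e^{B|\phi_i|}\big\rangle_\vartheta .$$

*Proof.* Let $Y=\sum_i(\tilde v_i-v_i)(\phi_i)$. Both models are centered, so the sum of the two divergences between them is $\langle Y\rangle_0-\langle Y\rangle_1$. Keeping the mean fixed makes $(dJ/d\vartheta)^\dagger z$ the projection of $Y$ onto linear functions. Hence $-d\langle Y\rangle_\vartheta/d\vartheta\le\operatorname{Var}_\vartheta Y$, and (10) applies. ∎

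For small $\sigma$, the choice $\tilde v_i=\lambda_i\phi^2/2$ gives $d_{\rm KL}[\mathcal G(s-m,D),p]=O(g)$. This explains the role of $g$. It also shows that the argument of [2] can give no more than $\log K\gtrsim n\sigma^4$. The scale of Theorem 2 is larger by a factor $L/\sigma$.

### C. Constructing the mixture

We write each interaction, up to a negligible error, as a quadratic minus a positive combination of Gaussian bumps. Expanding the exponential of the bumps then produces Gaussians with positive weights.

#### 1. Wide bumps

**Lemma 4.** *For $y(\tau)=\alpha\tau-\beta\tau^2$ with $\beta>0$, let $\Phi_{\alpha,\beta}(\tau)=(e^y-1-y)/\tau^2$. Every non-negative continuous function on $[-1,1]$ is a uniform limit of finite positive combinations of these functions.*

*Proof.* By the Hahn–Banach theorem it suffices to show that a signed measure $\varpi$ with $\int\Phi_{\alpha,\beta}\,d\varpi\ge0$ for all $\alpha,\beta$ is non-negative.

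Let $f\ge0$ be continuous with compact support in $\{|t|\ge2d\}$, where $d>0$. As $\beta\to\infty$,

$$\int f(t)\sqrt{\beta/\pi}\,e^{-\beta t^2}\,\Phi_{2\beta t,\beta}(\tau)\,dt\to f(\tau)/\tau^2$$

uniformly on $[-1,1]$. Indeed, for $|\tau|\ge d$ the term $e^y$ gives a Gaussian approximate identity, and the other terms are exponentially small. For $|\tau|<d$, the bound $e^y-1-y\le y^2\max(1,e^y)$ makes the integral $O(\beta^{5/2}e^{-\beta d^2})$. So $\varpi\ge0$ away from $0$.

The dilates $\Phi_{\alpha,\beta}(j\tau)$ are positive multiples of members of the family. As $j\to\infty$ they converge boundedly, to $\alpha^2/2$ at $0$ and to $\beta$ elsewhere. Letting then $\beta\to0$ gives $\varpi(\{0\})\ge0$. ∎

#### 2. Surrogate posterior

Fix a small $\eta>0$, and then a much smaller $\eta'>0$. Constants $C'$ may depend on both. Put $\Lambda=(1+\eta)L$ and $w=\eta/4$. By Lemma 4, choose a finite sum

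$$f_0=\sum_kc_k(e^{y_k}-1-y_k),\qquad c_k>0,\qquad|f_0(\tau)/\tau^2-(1-\tau)|\le\eta'\ \text{ on }[-1,1].$$

Evaluation at $\tau=0$ gives

$$\sum_kc_k\alpha_k^2/2\le1+\eta'. \tag{13}$$

Consider one channel and drop its index where possible. Let $x=\pm\phi_i/\sigma_i$, with the sign of $\mu_i$. Set $\varepsilon=\lambda_i\sigma_i^3$ and $\varepsilon'=|\mu_i|\sigma_i^3\le4\varepsilon$. By (8), the interaction $r(x)=v_i(\phi_i)-\lambda_i\phi_i^2/2$ is holomorphic for $|x|\le3\Lambda$, and equals $\varepsilon'x^3/6+O(\varepsilon\sigma|x|^4)$ there. The residue

$$\varrho(x)=\frac{\varepsilon'\Lambda}6x^2-r(x)-\frac{\varepsilon'\Lambda^3}6f_0(x/\Lambda)$$

is therefore bounded by $C'\varepsilon\Lambda^3$ on this disc. For $|\operatorname{Re}x|,|\operatorname{Im}x|\le\Lambda$ it obeys

$$|\varrho(x)|\le\varepsilon\Lambda|x|^2\big(\eta'+C'|\operatorname{Im}x|/\Lambda+o(1)\big). \tag{14}$$

We remove the residue with narrow bumps. Let $Z,Z'$ be independent standard normals. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ for $|\tau|\le1-\eta/4$. Define the real function

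$$\nu(\xi)=\chi(\xi/\Lambda)\Big[2\eta'\varepsilon\Lambda(1+\xi^2)+\big\langle\varrho(\xi+\mathrm iwZ)\,1_{|wZ|\le\Lambda}\big\rangle_Z\Big].$$

By (14) and Cauchy's estimates, eventually

$$0\le\nu(\xi)\le4\eta'\varepsilon\Lambda(1+\xi^2),\qquad|\nu^{(j)}|\le C'\varepsilon\Lambda^{3-j}\quad(j\le3). \tag{15}$$

The surrogate interaction is $\tilde r=Q-f$, where

$$f(x)=\frac{\varepsilon'\Lambda^3}6\sum_kc_ke^{y_k(x/\Lambda)}+\langle\nu(x+wZ')\rangle_{Z'},$$

$$Q(x)=\frac{\varepsilon'\Lambda}6x^2+\frac{\varepsilon'\Lambda^3}6\sum_kc_k\big(1+y_k(x/\Lambda)\big)+2\eta'\varepsilon\Lambda(1+w^2+x^2).$$

The function $Q$ is quadratic. On the whole line, $|Q''|+|f''|\le C'\varepsilon\Lambda$ and $|f'''|\le C'\varepsilon$. So $\tilde v_i=\lambda_i\phi_i^2/2+\tilde r$ has $\tilde v_i''=(1+o(1))\lambda_i$ everywhere and $|\tilde v_i'''|\le C'\tilde v_i''$. Let $\tilde p$ be its centered model. We claim that

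$$-\nabla^2\log\tilde p\succeq(1-o(1))\,\mathbb 1,\qquad d_{\rm KL}[\tilde p,p]\to0. \tag{16}$$

The first statement follows from (9). For the second, let $|x|\le(1-\eta/2)\Lambda$, and write $\langle\nu'(x+wZ')\rangle$ as an average over $(Z,Z')$. The integrand is bounded by $C'\varepsilon\Lambda^2$. On the disc $Z^2+Z'^2\le\Lambda^2$, which has probability $1-e^{-\Lambda^2/2}$, both cutoffs are inactive. By the mean value property, $\varrho'(x+w(Z'+\mathrm iZ))$ averages over this disc to $\varrho'(x)$. Thus

$$|\tilde r'(x)-r'(x)|\le C'\varepsilon\Lambda^2e^{-\Lambda^2/2}.$$

For larger $|x|$ we use the crude bound $|\tilde r'-r'|\le C'\varepsilon x^2e^{4\sigma|x|}$. Since $(1-\eta/2)\Lambda\ge(1+\eta/4)L$, (12) gives this range a probability of at most $g^{-1-\eta/3}$ in every interpolating model. By Hölder's inequality and (12), channel $i$ contributes $\lambda_i\sigma_i^4\,o(1/g)$ to the bound of Lemma 3. Summing over $i$ proves (16).

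#### 3. Poisson labels

We can write $f_i(x)=\int e^{y(x)}\,d\pi_i(y)$, where $\pi_i$ is a finite measure on concave quadratics $y$ with $y(0)=0$. The wide bumps are atoms of $\pi_i$. The narrow bumps have $y=(\xi x-x^2/2)/w^2$ and weight $\nu(\xi)\mathcal G(\xi,w^2)\,d\xi$.

Draw $z$ from $\tilde p$. Given $z$, draw a Poisson process $\omega$ of pairs $(i,y)$ with intensity $e^{y(x_i)}d\pi_i(y)$. Relative to its law $P_0$ at $z=0$, this process has density $e^\Xi$, where

$$\Xi=\sum_{(i,y)\in\omega}y(x_i)-\sum_i\big(f_i(x_i)-f_i(0)\big).$$

In $\tilde p\,e^\Xi$ all terms $f_i(x_i)$ cancel, and a strictly concave quadratic remains in the exponent. So $z$ given $\omega$ has a Gaussian law $\mathcal G_\omega$. With $P$ the law of $\omega$, we obtain the exact representation $\tilde p=\int\mathcal G_\omega\,dP(\omega)$.

Put $\mathcal M=n\sigma^3\Lambda$, which tends to infinity. The conditional mean of $\Xi$ given $z$ is $\sum_ih_i(x_i)$, with

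$$h_i=\int(ye^y-e^y+1)\,d\pi_i .$$

For wide bumps the integrand is $y^2/2+O(|y|^3)$. By (12) and (13), they contribute at most $(1+\eta'+o(1))\varepsilon'\Lambda/6$ to $\langle h_i\rangle$. By (15), narrow bumps contribute at most $C_\eta\eta'\varepsilon\Lambda$, with $C_\eta$ independent of $\eta'$. Hence

$$\langle\Xi\rangle\le\tfrac\Lambda6\,\mathcal C_++(C_\eta\eta'+o(1))\,\mathcal M. \tag{17}$$

The explicit forms of the bumps also bound each of $\int y^2e^yd\pi_i$, $\int y^4e^yd\pi_i$ and $|h_i'|=|\int yy'e^yd\pi_i|$ by $C'\varepsilon\Lambda(1+|x|)^{10}$. The first two, summed over $i$, are the conditional second and fourth cumulants of $\Xi$. Thus $F=\sum h_i(x_i)$ satisfies $\langle(\Xi-F)^4\rangle\le C'\mathcal M^2$.

By (16), $\tilde p$ has Poincaré constant at most $2$. Applying the Poincaré inequality to $F$ and to $(F-\langle F\rangle)^2$, and using (9), gives

$$\langle(F-\langle F\rangle)^4\rangle\le C\langle|\nabla F|^4\rangle\le C'(n\sigma^4\Lambda^2)^2\le C'\mathcal M^2 .$$

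Therefore

$$\langle(\Xi-\langle\Xi\rangle)^4\rangle\le C'\mathcal M^2. \tag{18}$$

#### 4. Finitely many components

Draw $\omega_1,\dots,\omega_K$ independently from $P$, and let $q=K^{-1}\sum_k\mathcal G_{\omega_k}$. Symmetry and Jensen's inequality over $\omega_2,\dots,\omega_K$ bound the expectation of $d_{\rm KL}[q,\tilde p]$ by

$$\big\langle\log(1+e^\iota/K)\big\rangle,\qquad\iota=\log\frac{\mathcal G_\omega(z)}{\tilde p(z)}=\Xi-\log\frac{dP}{dP_0}(\omega).$$

Take $K=\lceil\exp(\langle\Xi\rangle+3\eta\mathcal M)\rceil$. Use $\log(1+e^x)\le e^{-t}+(x+t)_+$ with $t=\eta\mathcal M$, the bound (18), and $P(-\log(dP/dP_0)>t)\le e^{-t}$. The expectation is then at most $2e^{-\eta\mathcal M}+C'/\mathcal M$, which tends to zero.

The random mixture $q$ averages to $\tilde p$. So the expectation of $d_{\rm KL}[q,p]$ exceeds that of $d_{\rm KL}[q,\tilde p]$ by exactly $d_{\rm KL}[\tilde p,p]$. Now (16) and (17) prove Theorem 2(a), once $\eta$ and then $\eta'$ are chosen small enough. ∎

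### D. Excluding smaller mixtures

A skewed marginal has one thin tail. To reproduce it, the components of a mixture must be narrower than the posterior. They can make up the missing variance only by moving their means, and a component that has moved far covers little posterior mass. The following test measures this effect.

#### 1. Test function

Fix a small $\eta>0$. Let $\chi$ now be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,1+\eta]$ and to $0$ on $[1+2\eta,\infty)$. For large $A$ put

$$b(x)=e^{Ax-A^2/2}\chi(x/A)^2,\qquad\bar b(\delta,v)=\langle b(\delta+\sqrt{1+v}\,Z)\rangle_Z .$$

Let $\ell=b_0+b_1\delta+b_2v$ be the tangent plane of $\bar b$ at the origin, and define

$$\psi_A(x)=\frac{b(x)-b_0-b_1x}{2b_2}-\frac{x^2-1}2 .$$

**Lemma 5.** *As $A\to\infty$, $(b_0,b_1,b_2)=(1,A,A^2/2)+o(1)$. Fix $U\ge1$. For large $A$ and every normal law with mean $\delta$ and variance $1+v\le U$, there is a smooth $\psi^*\le\psi_A$ whose averages under this law satisfy*

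$$\langle\psi^*\rangle\ge-\Big(\frac12+\frac CA\Big)\delta^2,\qquad\langle(\psi^{*\prime})^2\rangle\le Ce^{(1/2+2\eta)A^2}(1+\delta^2).$$

*The constant $C$ depends only on $\eta$ and $U$.*

*Proof.* We first show that $\bar b\ge\ell-CA\delta^2$. Without the cutoff, $\bar b$ would equal $e^\zeta$, where $\zeta=A\delta+A^2v/2$.

Consider the box $|\delta|\le A^{1/2}$, $|v|\le A^{-1/4}$. There $e^\zeta-\bar b$ and its first two derivatives are bounded by

$$CA^4e^\zeta\,\Pr\big(\delta+A(1+v)+\sqrt{1+v}\,Z>(1+\eta)A\big)\le e^{-cA^2}.$$

This gives the values of $b_0,b_1,b_2$. It also gives, within the box,

$$\bar b-\ell\ge e^\zeta-1-\zeta-e^{-cA^2}(\delta^2+v^2)\ge-\delta^2 ,$$

because $e^\zeta-1-\zeta\ge\frac13\min(\zeta^2,1)$ and $v^2\le\min(\zeta^2,1)+\delta^2$. Outside the box there are three cases.

- If $|\delta|>A^{1/2}$, then $\ell\le CA\delta^2$, while $\bar b\ge0$.
- If $|\delta|\le A^{1/2}$ and $v<-A^{-1/4}$, then $\ell<0$.
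- If $|\delta|\le A^{1/2}$ and $v>A^{-1/4}$, integration over $[A,A+1]$ gives $\bar b\ge e^{cA^{7/4}}\ge\ell$.

Always $\ell\le CA^2(1+\delta^2)$. Obtain $\psi^*$ from $\psi_A$ by replacing $b(x)$ with $\vartheta b(x)$, where $\vartheta=\min(1,CA^2(1+\delta^2)/\bar b)$. Then still $\vartheta\bar b\ge\ell-CA\delta^2$, which gives the bound on the mean. The second bound follows from $\vartheta\bar b\le CA^2(1+\delta^2)$ and

$$b'(x)^2\le CA^2e^{Ax-A^2/2}\,b(x)\le CA^2e^{(1/2+2\eta)A^2}\,b(x). \tag{19}$$

∎

#### 2. The test under the posterior

In Theorem 2(b) we may assume $\mathcal C_-\ge\eta_0n\sigma^3$, since $K\ge1$. Set $A=(1-3\eta)L$ and

$$u_i=\pm a_i/\sigma_i,\qquad\gamma_i=\sum_j\mu_j(a_j^\dagger u_i)^3,$$

with the sign chosen so that $\gamma_i\ge0$. Then $\gamma_i\le4\sigma$ and $\sum_i\lambda_i\sigma_i^2\gamma_i=\mathcal C_-$.

Let $k_i$ be the function of Lemma 2 for $u_i$. Part (c) of that lemma gives

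$$\varsigma_i^2:=2k_i(A)/A^2=1-A\gamma_i/3+o(\sigma A).$$

Define $x_i=u_i^\dagger z/\varsigma_i$ and $A_i=A\varsigma_i$, and take as our statistic

$$X=\sum_i\lambda_i\sigma_i^2\,\psi_{A_i}(x_i).$$

The factor $e^{A_ix_i-A_i^2/2}$ is exactly the normalized tilt of Lemma 2 with $t=A$. Under this tilt, $x_i$ is within Wasserstein-1 distance $O(\sigma A^2)$ of $A_i+Z$. The cutoff has Lipschitz constant $O(1/A)$, so $\langle b(x_i)\rangle_p-b_0=O(\sigma A)$. Also $\langle x_i\rangle_p=0$, and $\langle x_i^2\rangle_p=(1+O(\sigma))/\varsigma_i^2$ by (11). Hence

$$M:=-\langle X\rangle_p=\tfrac A6\,\mathcal C_-+o(n\sigma^3L)\asymp n\sigma^3L. \tag{20}$$

Our choice of $A$ ensures that eventually $e^{(1/2+2\eta)A_i^2}\le g^{1-\eta}$. On the support of $b$ we likewise have $e^{A_ix_i-A_i^2/2+B|\phi_i|}\le Cg^{1-\eta}$. Lemma 2(a), (19) and $\langle b(x_i)\rangle_p\le1$ then give

$$\operatorname{Var}_pX\le Cn\sigma^2g^{1-\eta}=o(M^2), \tag{21}$$

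where we used $(n\sigma^3)^2=n\sigma^2g$. So the set $\mathcal T=\{X\le-(1-\eta)M\}$ has posterior probability tending to one.

#### 3. The test under a Gaussian

Put $\rho=\sqrt{2M}$ and $U_0=8/\eta^2$. First take a Gaussian whose covariance is at most $U_0\mathbb 1$ and whose mean $\zeta$ has $|\zeta|\le(1-2\eta)\rho$. Apply Lemma 5 with $U=2U_0$ in each channel. This gives a statistic $X^*\le X$. By (9) and the Gaussian Poincaré inequality,

$$\langle X^*\rangle\ge-(\tfrac12+o(1))|\zeta|^2\ge-(1-2\eta)M,\qquad\operatorname{Var}X^*\le Cg^{1-\eta}(n\sigma^2+M).$$

Since $M=o(n\sigma^2)$, this variance is $o(M^2)$. All such Gaussians therefore give $\mathcal T$ a uniformly vanishing probability.

Now take any Gaussian $\mathcal G$, and let $r_0=\lfloor\eta^2M\rfloor$. We find an orthogonal projector $\mathsf P$ of rank at most $r_0$ such that

$$\mathcal G(\mathcal T\setminus\mathcal B)=o(1),\qquad\mathcal B=\{|\mathsf Pz|\ge(1-3\eta)\rho\}, \tag{22}$$

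uniformly in $\mathcal G$.

Suppose that at least $r_0$ covariance eigenvalues exceed $U_0$. Let $\mathsf P$ project onto $r_0$ of their eigenvectors. By Anderson's inequality [17], shifting a centered Gaussian cannot increase the mass of a centered ball. So $\mathcal G(\mathcal B^c)\le\Pr(\chi^2_{r_0}\le\eta^2M/4)\to0$.

Otherwise, let $\mathsf P$ project onto the span of the mean and all eigenvectors with eigenvalue above $U_0$. Write $z=\zeta+\xi$ with independent parts. Here $\zeta$ consists of the mean and the fluctuations along these eigenvectors, and $\xi$ is centered with covariance at most $U_0\mathbb 1$. Then $\mathsf P\zeta=\zeta$, while $\mathsf P\xi$ is at most one-dimensional. Condition on $\zeta$. If $|\zeta|\le(1-2\eta)\rho$, the first paragraph applies. If not, $z\notin\mathcal B$ requires $|\mathsf P\xi|\ge\eta\rho$, which has probability at most $U_0/(\eta\rho)^2$. This proves (22).

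#### 4. Counting

Fix any one of the surrogates $\tilde p$ from (16). If $-\nabla^2\log\tilde p\succeq\alpha\mathbb 1$, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\alpha t^2/2}$ [18]. Since $\tilde p$ is centered, $\langle|\mathsf Pz|\rangle_{\tilde p}\le(1+o(1))\sqrt{r_0}\le\eta\rho$. Thus $\tilde p(\mathcal B)\le e^{-(1-9\eta)M}$.

Let $q$ have $K\le e^{(1-10\eta)M}$ components, with sets $\mathcal B_1,\dots,\mathcal B_K$, and put $\mathcal A=\mathcal T\setminus\bigcup_k\mathcal B_k$. By (22), $q(\mathcal A)\to0$. By (16), (21) and Pinsker's inequality,

$$p(\mathcal A)\ge p(\mathcal T)-d_{\rm TV}[\tilde p,p]-e^{-\eta M}\to1 .$$

In view of (20), choosing $\eta$ small compared with $\eta_0$ proves Theorem 2(b). ∎

## IV. Application examples

### A. Poissonian log-normal data

After the strength of the non-linearity is absorbed into $S$, the separable model of [1] reads

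$$H=\tfrac12s^\dagger S^{-1}s+\sum_x(\kappa_xe^{s_x}-d_xs_x).$$

Here $\lambda_x=\mu_x=\kappa_xe^{m_x}$ and $\Delta=D$.

#### 1. Resolved pixels

**Corollary.** *Fix $\Gamma\ge1$. Suppose that $S_{xx}\le\Gamma$, $\sum_y|(S^{-1})_{xy}|\le\Gamma$ and $\kappa_x,d_x\in[\kappa/\Gamma,\Gamma\kappa]$ for all $x$. Let $N/\kappa\to\infty$ and $\kappa/\log N\to\infty$, and put*

$$\mathcal L=\frac{\sqrt{2\log(N/\kappa)}}6\sum_xd_x^{-1/2}.$$

*Fix $\eta>0$. Some mixtures of at most $e^{(1+\eta)\mathcal L}$ Gaussians have $d_{\rm KL}[q,p]\to0$. All mixtures of at most $e^{(1-\eta)\mathcal L}$ Gaussians have $d_{\rm TV}[q,p]\to1$.*

*Proof.* The identity $\langle\nabla H\rangle_p=0$ reads

$$\kappa_xe^{m_x+w_x}=d_x-(S^{-1}m)_x,\qquad w_x=\log\langle e^{s_x-m_x}\rangle_p . \tag{23}$$

By the Brascamp–Lieb inequality every tilt of $p$ has covariance at most $S$. Hence $0\le w_x\le\Gamma/2$.

Let $d^0$ be the real data vector for which $m=0$, and move linearly from $d^0$ to $d$. By (23), $|\log(d_x/\kappa_x)|\le\Gamma':=2\log\Gamma+\Gamma/2$ along this path. For large $\kappa$, (23) improves the bound $\|m\|_\infty\le\Gamma'+\Gamma+2$ to $\|m\|_\infty\le\Gamma'+\Gamma+1$. By continuity, $m$ stays bounded.

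Therefore $\lambda_x\asymp\kappa$. A Neumann series gives $D=\operatorname{diag}(1/\lambda_x)+O(\kappa^{-2})$ in the row sum norm. Lemma 2 then gives $w_x=O(1/\kappa)$, so $\lambda_x=d_x+O(1)$. It follows that $g\asymp N/\kappa$ and

$$\mathcal C_\pm=(1+o(1))\sum_xd_x^{-1/2}\asymp n\sigma^3 .$$

Theorem 2 applies. ∎

#### 2. Smooth fields

Now let the prior be stationary on a periodic grid, with spectrum $P_s(k)$. The pixels may be arbitrarily fine. We assume that the posterior mean map has bounded contrast, meaning $\lambda_x\asymp\bar\lambda=n/N$. We also assume that the Wiener filter is a low-pass filter:

$$W(k)=\frac{\bar\lambda P_s(k)}{1+\bar\lambda P_s(k)}\asymp\min\big(1,(k_*/|k|)^a\big).$$

Here the spatial dimension is fixed, $a$ is a larger constant, and $k_*$ lies between the fundamental and Nyquist wave numbers. Put $N_{\rm eff}=\sum_kW(k)$.

In the matrix order, $D\asymp D_0=(S^{-1}+\bar\lambda\mathbb 1)^{-1}$, so $\sigma^2\asymp N_{\rm eff}/n$. By the Schur product theorem, entrywise cubing preserves this comparison. The constant vector is an eigenvector of the entrywise cube of $D_0$. Hence

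$$\sigma\,\mathcal C_-\ge\sum_{x,y}\lambda_x\lambda_yD_{xy}^3\gtrsim\frac1n\sum_{k_1+k_2+k_3=0}W(k_1)W(k_2)W(k_3)\gtrsim\frac{N_{\rm eff}^2}n\asymp n\sigma^4 .$$

The two bounds of Theorem 2 thus agree up to a constant factor. If $N_{\rm eff}^2/n\to\infty$ and $(N_{\rm eff}/n)\log(N_{\rm eff}^2/n)\to0$, the passage from singular to accurate mixtures occurs at

$$\log K\asymp\frac{N_{\rm eff}^{3/2}}{\sqrt n}\,\sqrt{\log\frac{N_{\rm eff}^2}n}\,,$$

whatever the pixel size.

### B. Unknown power spectrum

Marginalizing over band powers gives the Hamiltonian [1]

$$H=\tfrac12s^\dagger Ms-j^\dagger s+Y(s),\qquad Y(s)=\sum_i\gamma_i\log\big(q_i+\tfrac12s^\dagger S_i^{-1}s\big),$$

in the notation used there. Assume $M\succ0$, $\gamma_i,q_i>0$ and $\sum_iS_i^{-1}\succ0$. This posterior is an exact mixture of Gaussians, namely of the Wiener filter posteriors for all spectra. Yet for $j\ne0$ it is not a mixture of its Gibbs states.

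If it were, Theorem 1 would make $H$ symmetric about some point $m$. Then $Y(m+s)-Y(m-s)$ would be linear in $s$. It grows at most logarithmically, so it would vanish. Since $0$ is the only minimum of $Y$, this forces $m=0$, and then $j=0$.

## V. Conclusions

Under the stated assumptions, the questions about information synthesis have the following answers.

1. A mixture of Gibbs states can be exact only for an elliptical Gaussian scale mixture. For convex Hamiltonians this is precisely the condition for the temperature distribution of [1] to exist.
2. Freely chosen Gaussians can reproduce the posteriors (7), (8) when $g\to\infty$ and $\sigma^2\log g\to0$. The logarithm of the required number lies between $L\mathcal C_-/6$ and $L\mathcal C_+/6$, up to $o(n\sigma^3L)$.
3. For resolved Poissonian log-normal images the bounds coincide. The lower bound applies to every finite mixture, and therefore to the multi-temperature recipe of [1].

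For smooth fields we have determined the order of $\log K$ but not its constant. Theorem 2 does not cover low counts per resolution element, or a point spread function acting on the intensity. Its upper bound uses the exact posterior mean and is an existence result rather than an efficient algorithm.
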